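# A Direct Proof of the Finite Reformulation of Polyhedral Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homem-de-Mello and Mehrotra showed that, when the data have finite support, a polyhedral second-order dominance constraint reduces to finitely many inequalities, indexed by the vertices of certain polyhedra. Their proof passes through concave minimization over an unbounded set. We give a direct proof: among the weight vectors with the largest violation, one that is farthest from the origin always belongs to their finite list. The argument uses only the attainment of maxima on compact sets and convexity along a line segment. We deduce the finite convergence of their cutting-surface algorithm, with subproblems solved exactly, including the infeasible and unbounded cases. We also show that convergence remains finite when cuts come from local maximizers of the violation that need not be vertices.

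**Key Words:** Linear Programming, Stochastic Dominance, Semi-Infinite Programming, Cutting Plane Algorithms

## 1 Introduction

Stochastic dominance compares random outcomes without fixing a utility function. For integrable random variables $\xi$ and $\psi$, second-order dominance $\xi\succeq_{(2)}\psi$ means that

$$\mathbb E[(\eta-\xi)_+]\le \mathbb E[(\eta-\psi)_+]\qquad\text{for all }\eta\in\mathbb R, \tag{1}$$

where $(a)_+=\max\{a,0\}$. The two sides are the integrals of the respective distribution functions up to $\eta$.

Dentcheva and Ruszczyński (2003) used this relation as a constraint in optimization. In Dentcheva and Ruszczyński (2009) they treated random vectors by imposing it on all non-negative combinations of the components. Homem-de-Mello and Mehrotra (2009), cited below as HM, let the weights range over a polyhedron.

**Definition 1** *Let $\mathcal P\subseteq\mathbb R^m$ be a non-empty polyhedron, bounded or not. For integrable random vectors $X$ and $Y$, we write $X\succeq_{(\mathcal P)}Y$ when $v^TX\succeq_{(2)}v^TY$ for every $v\in\mathcal P$.*

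HM normalize the weights by passing to

$$\widetilde{\mathcal P}:=\operatorname{cl}\operatorname{cone}(\mathcal P)\cap\{v:\|v\|_1\le1\}.$$

The closed conical hull of a non-empty polyhedron is polyhedral (Rockafellar 1970, Theorem 19.7), so $\widetilde{\mathcal P}$ is a non-empty polytope.

**Proposition 1** (HM) *Definition 1 is unchanged if $\mathcal P$ is replaced by $\widetilde{\mathcal P}$.*

**Proof:** The function $\mathbb E[(\eta-v^TX)_+]-\mathbb E[(\eta-v^TY)_+]$ is continuous and positively homogeneous in $(v,\eta)$. The set of $v$ with $v^TX\succeq_{(2)}v^TY$ is therefore closed and invariant under non-negative scaling. Since $\mathcal P$ is convex, this set contains $\mathcal P$ if and only if it contains $\operatorname{cl}\operatorname{cone}(\mathcal P)$, that is, if and only if it contains $\widetilde{\mathcal P}$. $\square$

The problem of interest is

$$\min_{x\in\mathbb R^n}\ d^Tx\qquad\text{s. t.}\quad Ax\succeq_{(\mathcal P)}c, \tag{ULP}$$

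where the random matrix $A$ and the benchmark vector $c$ have finite support. The main theorem of HM (their Theorem 1) says that finitely many weight vectors, chosen independently of $x$, decide feasibility. It makes (ULP) a linear program and underlies the finite convergence of their algorithm (their Theorem 4).

To prove it, HM express the search for a violated constraint as a difference-of-convex program. They lift this to a concave minimization problem over an unbounded polyhedron and show that the minimum is attained. They then obtain a vertex minimizer from Corollary 32.3.4 of Rockafellar (1970). Projected vertices of a lifted polyhedron also give the finite representation of multivariate conditional value-at-risk constraints in Noyan and Rudolf (2013), which Noyan et al. (2017) apply to two-stage problems. Noyan and Rudolf (2018) study more general scalarizations, and Dentcheva and Wolfhagen (2015) give primal and dual methods for the linear dominance relation.

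Our proof stays in the space of weights. It needs neither the concave reformulation nor a theorem on vertex optima. The idea is that the violation is convex along any segment that crosses no kink of the benchmark term. A maximizer can therefore be moved away from the origin unless the kinks and the facets of $\widetilde{\mathcal P}$ fix its position.

The ingredients are classical. Comparing a convex function with a piecewise linear one at its breakpoints is the univariate argument of Dentcheva and Ruszczyński (2003). Choosing a farthest point is a standard way to find extreme points, for instance in proving the finite-dimensional case of Bauer's (1958) maximum principle. Moving in two opposite directions while keeping equations satisfied is familiar from linear programming, and HM do so in the lifted space to round a solution to a vertex (their Section 4.3). What we contribute is the resulting short, self-contained proof, and the observation that finite convergence does not require this rounding at a local maximizer.

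Section 2 proves the finite reformulation and revisits an example of HM. Section 3 treats the algorithm, and Section 4 concludes.

## 2 Finite Reformulation of the Dominance Constraint

Let $A$ take the values $A^1,\dots,A^t$ with probabilities $p_1,\dots,p_t>0$, and let $c$ take the values $c^1,\dots,c^r$ with probabilities $q_1,\dots,q_r>0$. The following known fact takes us from (ULP) to the semi-infinite system to which the main theorem refers.

**Proposition 2** (Dentcheva and Ruszczyński 2003) *If $\psi$ takes finitely many values, it suffices to check (1) with $\eta$ equal to each of them.*

**Proof:** These values divide the real line into segments and two half-lines. On each piece the right side of (1) is affine, so the left side minus the right side is convex. This difference is also bounded in absolute value by $\mathbb E|\xi|+\mathbb E|\psi|$. A bounded convex function on a closed segment or half-line is largest at an endpoint. $\square$

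For $i=1,\dots,r$, define

$$L_i(x,v):=\sum_{j=1}^t p_j\,(v^Tc^i-v^TA^jx)_+,\qquad R_i(v):=\sum_{l=1}^r q_l\,(v^Tc^i-v^Tc^l)_+,$$

and call $h_i(x,v):=L_i(x,v)-R_i(v)$ the *violation*. Note that $L_i$ is convex in $v$. By Propositions 1 and 2, $x$ is feasible for (ULP) exactly when

$$h_i(x,v)\le0\qquad\text{for all }v\in\widetilde{\mathcal P},\quad i=1,\dots,r. \tag{2}$$

Write $\widetilde{\mathcal P}=\{v: b_k^Tv\le\gamma_k,\ k=1,\dots,N\}$. As usual, a *vertex* of a polyhedron is a feasible point that is the only solution of its active constraints, read as equations. There are finitely many vertices, since there are finitely many sets of constraints.

**Theorem 1** (HM, Theorem 1) *For $i=1,\dots,r$, let $V_i$ be the set of $v$-components of the vertices of*

$$\mathcal P_i:=\{(v,y): v\in\widetilde{\mathcal P},\ \ y_l\ge v^T(c^i-c^l),\ \ y_l\ge0,\ \ l=1,\dots,r\}.$$

*For every $x$ and $i$, the maximum of $h_i(x,\cdot)$ over $\widetilde{\mathcal P}$ is attained at a point of $V_i$. Hence (2) is equivalent to the finite system*

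$$h_i(x,v)\le0\qquad\text{for all }v\in V_i,\quad i=1,\dots,r. \tag{3}$$

**Proof:** Fix $x$ and $i$, and write $h=h_i(x,\cdot)$. Call the solution set of each of the following equations a *wall*:

$$b_k^Tv=\gamma_k\quad(k=1,\dots,N),\qquad\qquad v^T(c^i-c^l)=0\quad(l=1,\dots,r). \tag{4}$$

The maximizers of $h$ on $\widetilde{\mathcal P}$ form a non-empty compact set. Let $v$ be one of largest Euclidean norm.

We claim that the walls through $v$ have no other common point. Otherwise they contain $v\pm w$ for some $w\ne0$, which we may take so small that the segment $[v-w,v+w]$ meets no other wall. This segment lies in $\widetilde{\mathcal P}$ and $R_i$ is affine on it, so $h$ is convex on it. Being maximal at the midpoint, $h$ is constant on it. But one of $v\pm w$ has larger norm than $v$, a contradiction.

Now put $y_l=(v^T(c^i-c^l))_+$. If $v^T(c^i-c^l)=0$, both lower bounds on $y_l$ are active. So the constraints of $\mathcal P_i$ active at $(v,y)$, read as equations, imply the equation of every wall through $v$. They therefore determine $v$, and then $y$, since every $y_l$ has an active bound. Thus $(v,y)$ is a vertex. $\square$

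To write (3) as a linear system, introduce for each $i$ and $v\in V_i$ variables $z_1,\dots,z_t$ subject to

$$z_j\ge0,\qquad z_j\ge v^T(c^i-A^jx),\qquad \sum_{j=1}^t p_jz_j\le R_i(v). \tag{5}$$

Such variables exist if and only if $h_i(x,v)\le0$. Hence (ULP) is equivalent to a finite linear program.

The proof also describes $V_i$ without the variables $y$. For a given $i$, call $v\in\widetilde{\mathcal P}$ a *corner* if it is the only solution of those equations in (4) that it satisfies.

**Corollary 1** *The vertices of $\mathcal P_i$ are exactly the points $(v,y)$ such that $v$ is a corner and $y_l=(v^T(c^i-c^l))_+$ for all $l$. In particular, $V_i$ contains the vertices of $\widetilde{\mathcal P}$, and $|V_i|\le\binom{N+r-1}{m}$.*

**Proof:** The last paragraph of the preceding proof shows that these points are vertices. Conversely, let $(v,y)$ be a vertex. Each $y_l$ must occur in an active constraint, so it has the stated value. Given $u$ on all walls through $v$, set $y'_l=u^T(c^i-c^l)$ if $y_l>0$, and $y'_l=0$ otherwise. Then $(u,y')$ solves the equations active at $(v,y)$, so $u=v$. For the bound, each corner is determined by $m$ linearly independent equations from (4), and the equation with $l=i$ is trivial. $\square$

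### 2.1 An Example

In the example of HM (their Section 2.2), $\widetilde{\mathcal P}$ is the simplex with vertices $0,e_1,e_2,e_3$. The benchmark takes the four values $-(200\pm10\beta,\ 160,\ 40\pm5\beta)$, and we assume $\beta>0$. HM find the sets $V_i$ by enumeration. Corollary 1 gives them by inspection.

For the two realizations with equal signs, the benchmark contributes the planes $v_1=0$, $v_3=0$ and $2v_1+v_3=0$. Each meets the simplex in a face, so $V_i=\{0,e_1,e_2,e_3\}$. For the other two realizations, the last plane is replaced by $2v_1=v_3$. It cuts the simplex in the triangle with vertices $0$, $e_2$ and $(1/3,0,2/3)$, so this last point is the only additional member of $V_i$.

## 3 Finite Convergence of the Cut-Generation Algorithm

We restate the algorithm of HM in our notation. It keeps a list $\mathcal V$ of pairs $(i,v)$, each standing for the constraint $h_i(x,v)\le0$. HM phrase the test in Step 3 in terms of the vertices of $\mathcal P_i$, and by Corollary 1 the two forms agree. All subproblems are assumed to be solved exactly.

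**Algorithm 1** (HM)

0. Start with a finite list $\mathcal V\subseteq\{1,\dots,r\}\times\widetilde{\mathcal P}$.
1. Using (5), solve the master problem $\min\{d^Tx: h_i(x,v)\le0\text{ for all }(i,v)\in\mathcal V\}$.
   - If it is infeasible, **stop**.
   - If it has an optimal solution $\hat x$, set $\hat s=0$ and go to Step 3.
   - Otherwise, take a feasible ray $\{\hat x+\alpha\hat s:\alpha\ge0\}$ with $d^T\hat s<0$.
2. For each $j$, minimize $v^TA^j\hat s$ over $\widetilde{\mathcal P}$. If some minimum is negative, take a vertex $v$ attaining it, add $(i,v)$ to $\mathcal V$ for an arbitrary $i$, and return to Step 1.
3. If $h_i(\hat x,v)\le0$ for all $i$ and all $v\in V_i$, **stop**. Otherwise, add one or more pairs $(i,v)$ with $v\in V_i$ and $h_i(\hat x,v)>0$, and return to Step 1.

With Theorem 1 in hand, convergence follows by the reasoning of HM.

**Theorem 2** (HM, Theorem 4) *Algorithm 1 stops after at most $1+\sum_i|V_i|$ master problems. It either finds an optimal solution of (ULP) or proves that (ULP) is infeasible or unbounded.*

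**Proof:** The points $\hat x+\alpha\hat s$, $\alpha\ge0$, satisfy every constraint on the current list. A pair added in Step 3 is violated at $\alpha=0$. A pair added in Step 2 is violated for large $\alpha$, because the $j$th term of $L_i$ tends to $+\infty$ and the other terms are non-negative. So each iteration that does not stop adds a new pair $(i,v)$. In both cases $v\in V_i$, which gives the bound.

The master problem is a relaxation of (ULP), so a stop in Step 1 proves infeasibility. At a stop in Step 3, Theorem 1 shows that $\hat x$ is feasible for (ULP). If $\hat s=0$, it is therefore optimal. Otherwise Step 2 has shown that $v^TA^j\hat s\ge0$ for all $j$ and all $v\in\widetilde{\mathcal P}$. Then $h_i(\hat x+\alpha\hat s,v)\le h_i(\hat x,v)\le0$ for all $\alpha\ge0$, so (ULP) is unbounded. $\square$

A maximizer of the violation need not come from a vertex. HM, and Noyan and Rudolf (2013) in their setting, give procedures for converting it into one. The segment argument of Theorem 1 shows that Algorithm 1 terminates without this conversion.

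**Proposition 3** *Keep the stopping test of Step 3, but otherwise let that step add one or more pairs $(i,v)$ such that $v$ is a local maximizer of $h_i(\hat x,\cdot)$ on $\widetilde{\mathcal P}$ and $h_i(\hat x,v)>0$. The algorithm still stops after finitely many iterations with a correct answer.*

**Proof:** Define the *type* of $(i,v)$ to be the index $i$ together with the signs ($-$, $0$ or $+$) of all the numbers $b_k^Tv-\gamma_k$ and $v^T(c^i-c^l)$. Suppose Step 3 adds $(i,v)$ while a pair $(i,u)$ of the same type is already in the master problem. For small $\epsilon>0$, all these signs are constant on the segment from $u$ to $v':=v+\epsilon(v-u)$. So the segment lies in $\widetilde{\mathcal P}$, and $h=h_i(\hat x,\cdot)$ is convex on it. Convexity and local maximality give

$$(1+\epsilon)h(v)\le\epsilon h(u)+h(v')\le\epsilon h(u)+h(v).$$

Thus $h(u)\ge h(v)>0$, which is impossible because $\hat x$ is feasible for the master problem.

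Each non-terminal execution of Step 3 therefore adds a new type, and there are finitely many types. The treatment of Step 2 and of the final answer is the same as in Theorem 2. $\square$

## 4 Conclusions

For finitely supported data, the finite reformulation of polyhedral dominance follows from one choice: take a weight vector of largest violation and, among those, of largest norm. This proves the theorem of HM with their original test vectors, and identifies those vectors as the corners of a hyperplane arrangement in the space of weights. The same convexity along segments shows that cuts from local maximizers suffice for finite convergence. The stopping test is still a global one, and we make no claim about its computational cost.
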